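# On the Price of Free-Running Links in a Quantum Repeater with Reset Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai et al. maximize the end-to-end (E2E) entanglement throughput of a two-link quantum repeater, under a minimum fidelity, by tuning the maximum holding times (MHTs) of links that generate whenever they can. We ask how much any other control policy can gain. We assume Poisson generation with rates $\lambda_i$, fixed reset delays $T_i$, a fixed swapping time, instantaneous control, and no purification. With one memory per link, the largest possible gain over all holding limits is exactly the factor $1+\max(\lambda_0T_0,\lambda_1T_1)$. The same factor is the exact worst case for any fixed numbers of multiplexed memories as the holding limits tend to zero. With one memory per link, we also show that sequential generation always attains half of the capacity, and that the longest admissible MHTs can lose an unbounded factor to shorter ones.

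## I. Introduction

A quantum repeater stores an entangled pair on one link until the other link supplies a partner. Stored pairs decohere, so a fidelity requirement limits how long they may wait. Mai et al. [1] convert this requirement into an MHT for each link and maximize the throughput over the MHTs. Their links are *free-running*: after a swap or an expiration, a memory resets for a fixed time and then immediately resumes generation.

**Motivation for This Study:** Optimizing MHTs gives an achievable rate, but no limit on what other policies can do. Resets make this question nontrivial. A pair generated at the wrong moment disables its memory for a full reset, so the two links can fall out of phase and keep missing each other. The unit-memory formula in [1] is intended for short resets and removes this effect by assuming that both links reset together. We analyze the system without that assumption and compare it with every causal policy.

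**Summary of Contributions:** Let $M=\max(\lambda_0T_0,\lambda_1T_1)$. All results concern the model of Section III.

First, for unit memories, no policy exceeds $1+M$ times the throughput of the policy of [1]. For every choice of rates and delays, this factor is approached for suitable holding limits, even if the MHTs are retuned. At the simulation parameters of [1], the possible gain is below 2.5%. It is unbounded as resets become slow.

Second, with $K_0$ and $K_1$ memories, the worst-case factor is still exactly $1+M$ in the limit of short holding limits. For arbitrary limits it is at most $K_0K_1(1+M)$.

Third, for unit memories, the better of the two sequential generation orders attains half of the capacity for all parameters.

Finally, the optimality of the longest MHTs, proved in [1] for approximate rate formulas, does not extend to the exact system. Shortening one MHT can gain a factor $\Omega(M/\log M)$.

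Section II reviews earlier work and Section III defines the model. Section IV bounds the throughput, and Section V derives the results above. Section VI gives numerical examples and Section VII concludes.

**Notation:** For a link $i\in\{0,1\}$, we write $j=1-i$. Also, $x^+=\max(x,0)$.

## II. Related Work

The closest studies are [1] and its sequel [2], which adds probabilistic and mean fidelity constraints and compares matching rules. Both optimize approximate throughput formulas over MHTs. Neither bounds the approximation error or the throughput of other policies.

Rates with finite memory lifetimes go back to [3], and cutoffs are optimized in [4]. Optimal swapping and discarding policies for small slotted chains are computed in [5], [6], in models without a separate reset period. Sequential generation, in which one link starts only after the other succeeds, is an established protocol [7]–[10]. Our contribution to it is the guarantee against all policies.

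The time to the first swap is the first overlap time of two on/off processes. For periodic processes this is the intercept-time problem, whose answer depends on arithmetic relations between the periods [11]. Alternating renewal processes are treated through integral equations in [12]. We need explicit bounds that hold for all periods. Our proofs borrow the reversal of increments from the duality lemma for random walks [13, Ch. XII] and the idea behind Kac's recurrence formula [14].

We use three standard facts from renewal theory [15]:

- A renewal process has long-run rate equal to the reciprocal of its mean cycle length $\mu$.
- For a nonlattice cycle, the expected number of renewals in $(t,t+w)$ tends to $w/\mu$ (Blackwell's theorem).
- For a nonlattice alternating renewal process, the probability of being in a given phase tends to that phase's share of $\mu$.

## III. Network Model and Problem Formulation

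### A. Assumptions

We follow [1], with its multiplexed generation rates.

**A1.** Link $i$ has $K_i$ memories, each with an independent Poisson clock of rate $\lambda_i>0$. A ring generates a pair if the memory is *ready* and not paused. The memory then *holds* the pair.

**A2.** The fidelity requirement sets holding limits $\bar W=(\bar W_0,\bar W_1)\in(0,\infty)^2$. A link-$i$ pair older than $\bar W_i$ may not be swapped. A pair within its limit may be swapped with a newly generated pair of the other link.

**A3.** A swap occupies both memories for time $T_{\rm swp}\ge0$ and succeeds independently with probability $q>0$.

**A4.** After a swap or a discard, a link-$i$ memory *resets* for time $T_i\ge0$ and then becomes ready. All memories begin a reset at time 0.

Assumption A2 covers the monotone noise models of [1, Sec. V]. For Markovian dephasing, $\bar W\to0$ as the required fidelity approaches its maximum, and the dephasing rates determine the ratio $\bar W_1/\bar W_0$.

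### B. Policies and Capacity

A *policy* is any causal, possibly randomized, rule for pausing memories, discarding pairs and performing admissible swaps. Its actions take effect instantly. Its throughput is $q\liminf_{t\to\infty}\mathbb E[S(t)]/t$, where $S(t)$ counts the swaps started by time $t$. The *capacity* $C(\bar W)$ is the supremum over policies.

The *free-running policy* with MHTs $W=(W_0,W_1)$ never pauses, swaps as soon as both links hold a pair, and discards a link-$i$ pair at age $W_i$. We denote its throughput by $R(W)$. The policy of [1] takes $W=\bar W$. Let $R^*(\bar W)$ be the supremum of $R(W)$ over $0<W_i\le\bar W_i$ and over the rules for choosing among stored pairs.

The *sequential policy led by link $i$* swaps and discards in the same way, with MHT $\bar W_i$. It pauses link $j$ unless link $i$ holds a pair, and it pauses link $i$ while no link-$j$ memory is ready. We denote its throughput by $R_{{\rm seq},i}$.

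Our problem is to find how large $C/R^*$ can be. Define $T_p=T_{\rm swp}+\max(T_0,T_1)$ and

$$\alpha_i=1-e^{-\lambda_jW_i},\qquad \omega_i=\frac{\alpha_i}{\lambda_j},\qquad d_i=T_i+\frac1{\lambda_i},$$

$$\omega=\omega_0+\omega_1,\qquad \Delta=d_0d_1+\omega_0d_1+\omega_1d_0.$$

Here $d_i$ is the mean time to reset and regenerate. The quantity $\omega_i$ is the mean holding time of a link-$i$ pair that faces one generating memory. Our bounds use

$$L(W)=\frac{q}{T_{\rm swp}+\Delta/\omega},\qquad U(W)=\frac{q}{T_{\rm swp}+\Delta/(\alpha_0d_1+\alpha_1d_0)}.$$

Since $\alpha_id_j=(1+\lambda_jT_j)\omega_i$, we have

$$U(W)\le(1+M)L(W).\tag{1}$$

## IV. E2E Entanglement Throughput Bounds

We repeatedly use the compensation formula: the expected number of rings of a rate-$\lambda$ clock in a predictable set of times is $\lambda$ times the expected length of that set.

### A. Arbitrary Policies

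**Theorem 1.** $C(\bar W)\le K_0K_1U(\bar W)$.

*Proof.* Evaluate all quantities at $\bar W$. Fix one memory on each link, and call them memory 0 and memory 1. It suffices to bound the throughput of swaps between these two by $U$.

Up to time $t$, let $N_i$ count the pairs generated in memory $i$, and let $H_i$ be its total holding time. Let $S_i$ count the swaps between the two memories in which memory $i$ has the older pair.

Call a pair in memory $i$ a *leader* from the first moment at which it is held while memory $j$ holds nothing. Let $V_i$ count these leaders up to time $t$. The older pair of a swap is always a leader, and the younger pair never is. Hence $N_i\ge V_i+S_j$.

A leader contributes to $S_i$ only if clock $j$ rings within $\bar W_i$ of its becoming a leader. Also, each swap counted by $S_i$ needs its own ring of clock $j$ while memory $i$ holds a pair. Therefore

$$\mathbb E[S_i]\le\alpha_i\mathbb E[V_i],\qquad \mathbb E[S_i]\le\lambda_j\mathbb E[H_i].$$

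Memory $i$ spends expected time $\mathbb E[N_i]/\lambda_i$ generating, and it resets once per pair. Adding its holding and swapping times gives

$$d_i\mathbb E[N_i]+\mathbb E[H_i]+T_{\rm swp}\mathbb E[S_0+S_1]\le t+T_p.$$

With $s_i=\mathbb E[S_i]/(t+T_p)$ and $s=s_0+s_1$, we obtain

$$d_i\Big(\frac{s_i}{\alpha_i}+s_j\Big)+\frac{s_i}{\lambda_j}+T_{\rm swp}s\le1,\qquad i=0,1.\tag{2}$$

Put $\beta_i=\alpha_i/d_i\le\lambda_i$ and $z=1-s_0/\lambda_1-s_1/\lambda_0-T_{\rm swp}s$. Because $d_i\ge1/\lambda_i$, (2) implies $s_i\le\beta_iz$. Let

$$c=\frac{1+\beta_0/\lambda_1+\beta_1/\lambda_0}{\beta_0+\beta_1}=\frac{\Delta}{\alpha_0d_1+\alpha_1d_0}.$$

From $\beta_i\le\lambda_i$ we get $c\ge1/\lambda_i$ for both $i$. Thus

$$\sum_i\Big(c-\frac1{\lambda_j}\Big)s_i\le z\sum_i\Big(c-\frac1{\lambda_j}\Big)\beta_i=z.$$

This rearranges to $(c+T_{\rm swp})s\le1$. Letting $t\to\infty$ completes the proof. ∎

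### B. Free-Running Unit-Memory Queues

Let $K_0=K_1=1$, and let $\tau$ be the start of the first swap. The system renews when a swap ends, so

$$R(W)=\frac{q}{T_{\rm swp}+\mathbb E[\tau]}.\tag{3}$$

Until $\tau$ the links evolve independently. Extend them forever by ignoring swaps. With $P_i=T_i+W_i$, their holding periods end at

$$X_k=\sum_{n=1}^k(P_0+E_n),\qquad Y_m=\sum_{n=1}^m(P_1+E'_n),$$

where $E_n\sim\mathrm{Exp}(\lambda_0)$ and $E'_n\sim\mathrm{Exp}(\lambda_1)$ are the independent ready periods. Holding periods $k$ and $m$ overlap exactly when their *offset* $X_k-Y_m$ lies in

$$I=(-W_1,W_0).$$

The first overlap begins at $\tau$. With $\Lambda=\lambda_0+\lambda_1$, the density of $E_1-E'_1$ is

$$g(w)=\frac{\lambda_0\lambda_1}{\Lambda}e^{-\lambda_0w^+-\lambda_1(-w)^+}=\frac{\lambda_0\lambda_1}{\Lambda}\Pr(E_1>w,\ E'_1>-w).\tag{4}$$

The next lemma is the key step. It shows that the links cannot linger at any offset before their first overlap, whatever the relation between their periods.

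**Lemma 1.** For every Borel set $B\subset\mathbb R$ of Lebesgue measure $|B|$,

$$\sum_{k,m\ge1}\Pr\big(X_k-Y_m\in B,\ \ X_a-Y_b\notin I\text{ for all }1\le a\le k,\ 1\le b\le m\big)\le\frac{|B|}{\omega}.$$

*Proof.* For $z\in\mathbb R$ and $a,b\ge0$, let $D_{a,b}=z-X_a+Y_b$. Define

$$A_{k,m}(z)=\{D_{a,b}\notin I\text{ for all }0\le a<k,\ 0\le b<m\},$$

$$w=D_{k-1,m-1}-P_0+P_1.$$

Both depend only on the first $k-1$ increments of $X$ and the first $m-1$ increments of $Y$.

Reverse the order of the first $k$ increments of $X$ and of the first $m$ increments of $Y$. This preserves their law and the value $Z=X_k-Y_m$. It turns the $(k,m)$ event of the lemma into $\{Z\in B\}\cap A_{k,m}(Z)$. Given the first $k-1$ and $m-1$ increments, $Z$ has density $g(w)$ at $z$. The $(k,m)$ term therefore equals

$$\int_B\mathbb E\big[\mathbf 1_{A_{k,m}(z)}\,g(w)\big]\,dz.\tag{5}$$

Fix $z$ and consider the event

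$$F_{k,m}=A_{k,m}(z)\cap\{E_k>w,\ E'_m>-w,\ D_{k,m}\in I\}.$$

We have $D_{k,m}=w-E_k+E'_m$. Condition on the earlier increments and on $E_k>w$, $E'_m>-w$. By memorylessness, $D_{k,m}$ then has the unconditional law of $E'_1-E_1$. It lies in $I$ with probability

$$\frac{\lambda_0\alpha_0+\lambda_1\alpha_1}{\Lambda}=\frac{\lambda_0\lambda_1\omega}{\Lambda}.$$

By (4), the integrand in (5) equals $\Pr(F_{k,m})/\omega$.

It remains to show that the events $F_{k,m}$ are disjoint. On $F_{k,m}$,

$$D_{k,m-1}=w-E_k-P_1<-W_1,\qquad D_{k-1,m}=w+E'_m+P_0>W_0.$$

Now $D_{a,b}$ decreases in $a$ and increases in $b$. So $D_{a,b}\notin I$ when $a\ge k$ and $b<m$, and also when $a<k$ and $b\ge m$. The event $A_{k,m}(z)$ covers $a<k$ and $b<m$. Hence $(k,m)$ is the componentwise least element of $\{(a,b):D_{a,b}\in I\}$, and a least element is unique. ∎

**Theorem 2.** For unit memories, with $\kappa=\exp(\max(\lambda_0W_0,\lambda_1W_1))$,

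$$L(W)\le R(W)\le\frac{q\kappa(W_0+W_1)}{d_0d_1}.$$

*Proof.* Let $N_i$ and $H_i$ now be the number of link-$i$ pairs and their total holding time, up to and including time $\tau$. Each pair is preceded by one reset and one ready period. Hence, with infinite values allowed,

$$\mathbb E[\tau]=d_i\mathbb E[N_i]+\mathbb E[H_i],\qquad i=0,1.\tag{6}$$

• *Lower bound.* By (3), we must show $\mathbb E[\tau]\le\Delta/\omega$. By symmetry, assume $T_0\le T_1$. Let $y/(\lambda_0\lambda_1)$ be the expected time before $\tau$ during which both links are ready. We classify the link-1 pairs by the state of link 0 at their generation.

i) *Link 0 is holding.* The pair is swapped at once, so the expected number of such pairs is the probability that the first swap occurs in this way. Link 0 generates on average $y/\lambda_1$ pairs while both links are ready, and each is swapped with probability $\alpha_0$. This probability is therefore $y\omega_0+e_0$ for some $e_0\ge0$.

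ii) *Link 0 is ready.* There are $y/\lambda_0$ such pairs on average. Each has mean holding time $\omega_1$ and is swapped with probability $\alpha_1$.

iii) *Link 0 has reset time $r\in(0,T_0)$ remaining.* The pair is swapped with probability $p(r)=1-e^{-\lambda_0(W_1-r)^+}$. Its mean holding time is $\min(r,W_1)+p(r)/\lambda_0$. Let $\nu(dr)$ be the expected number of such pairs, and let $e_1=\int p\,d\nu$.

If the $m$-th link-1 pair is of type iii), then $Y_m-W_1=X_k+T_0-r$ for some $k$. We have $k\ge1$ because $Y_m-W_1>T_1\ge T_0$. The first $k$ holding periods of link 0 have ended without an overlap. Lemma 1 therefore gives

$$\nu(dr)\le dr/\omega.\tag{7}$$

The three types give disjoint ways for the first swap to occur, so

$$y\omega+e_0+e_1\le1.\tag{8}$$

Let $\Gamma=\omega_0d_1+(d_1+\omega_1)/\lambda_0$. Apply (6) with $i=1$, and write $p/\lambda_0=d_0p-T_0p$. This yields

$$\mathbb E[\tau]=y\Gamma+e_0d_1+e_1d_0+\int_0^{T_0}\big[d_1+\min(r,W_1)-T_0p(r)\big]\,\nu(dr).\tag{9}$$

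The integrand is nonnegative because $d_1\ge T_0$. With $v=\min(T_0,W_1)$,

$$\int_0^{T_0}\min(r,W_1)\,dr\le T_0v,\qquad \int_0^{T_0}p(r)\,dr\ge v-\omega_1.$$

By (7), the integral in (9) is at most $T_0(d_1+\omega_1)/\omega$.

Next, $\omega_1\le1/\lambda_0$ gives $d_1\omega\le\Gamma$. Using also $\omega_0\le1/\lambda_1$ and $T_0\le T_1$,

$$d_0\omega=\omega_0T_0+\frac{\omega_0}{\lambda_0}+\omega_1T_0+\frac{\omega_1}{\lambda_0}\le\omega_0d_1+\frac1{\lambda_0\lambda_1}+\frac{T_1}{\lambda_0}+\frac{\omega_1}{\lambda_0}=\Gamma.$$

By (8), the first three terms of (9) sum to at most $\Gamma/\omega$. Thus

$$\mathbb E[\tau]\le\frac{\Gamma+T_0(d_1+\omega_1)}{\omega}=\frac{\Delta}{\omega}.$$

• *Upper bound.* For $z\in I$, consider the indices $k,m\ge1$ with $z+X_k-Y_m\in I$. They are totally ordered componentwise, because the offsets of incomparable indices differ by more than $P_0+P_1\ge|I|$. Let $J(z)$ be the first coordinate of the least one. Then $J(0)=N_0$, and (6) gives $d_0\mathbb E[J(0)]\le\mathbb E[\tau]<\infty$.

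The variable $J(z)$ is a fixed function of $z+E_1-E'_1$ and the later increments. By (4), $g(w-z)\le\kappa g(w)$ for all $w$ and all $z\in I$. Hence $\mathbb E[J(z)]\le\kappa\mathbb E[J(0)]$.

Set $(k_0,m_0)=(0,0)$, and let $(k_{n+1},m_{n+1})$ be the least overlap with $k>k_n$ and $m>m_n$. The event $\{(k_n,m_n)=(k,m)\}$ depends only on the first $k$ and $m$ increments. Given that history, $k_{n+1}-k_n$ is distributed as $J(z)$ for some $z\in I$.

Let $G_k$ count all overlaps whose first index is at most $k$. Then

$$k\le\sum_{n\ge0}\mathbb E\big[(k_{n+1}-k_n)\mathbf 1_{\{k_n\le k\}}\big]\le\kappa\,\mathbb E[J(0)]\,(1+\mathbb E[G_k]).$$

Blackwell's theorem for $Y$, the independence of $X$ and $Y$, and bounded convergence give $\mathbb E[G_k]/k\to(W_0+W_1)/(d_1+W_1)$. Therefore

$$\mathbb E[\tau]\ge d_0\mathbb E[J(0)]\ge\frac{d_0d_1}{\kappa(W_0+W_1)},$$

and (3) completes the proof. ∎

### C. Multiple-Memory Queues

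**Theorem 3.** For any $K_0,K_1$ and any matching rule, $R(W)\ge L(W)$. Moreover, with all other parameters fixed and uniformly over matching rules,

$$R(W)\sim\frac{qK_0K_1(W_0+W_1)}{d_0d_1}\quad\text{as }W\to0,$$

$$R_{{\rm seq},i}\sim\frac{qK_0K_1\lambda_j\bar W_i}{d_i}\quad\text{as }\bar W_i\to0.$$

*Proof.* Consider the two memories used in a swap. Until the next swap in the system, they behave as the unit-memory system does. The next swap therefore starts no later than their first overlap. By Theorem 2, the conditional mean time between consecutive swaps is at most $\mu=T_{\rm swp}+\Delta/\omega$. Summing over the gaps that begin by time $t$ gives $t\le\mu(1+\mathbb E[S(t)])$, so $R\ge L$.

For the asymptotics, first consider the free-running policy and put $\varepsilon=\max(W_0,W_1)$. Let $n_i(t)$ be the number of ready link-$i$ memories.

• *Swap rate.* Call $t$ *quiet* if, just before $t$, no pair is held and no swapping or resetting memory is due to become ready within $\varepsilon$. Each pair spoils at most $2\varepsilon$ of time, so the expected fraction of non-quiet time is $O(\varepsilon)$.

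A swap needs a second ring within $\varepsilon$ of the generation of its older pair. Swaps whose older pair appears at a non-quiet time thus have rate $O(\varepsilon^2)$.

Now take a link-$i$ pair generated at a quiet time $t$. Unless two or more rings follow within $\varepsilon$, it is swapped exactly when one of the $n_j(t)$ ready memories rings within $W_i$. Its swap probability is $\lambda_jn_j(t)W_i+O(\varepsilon^2)$. Consequently,

$$\frac{R}{q}=\lambda_0\lambda_1(W_0+W_1)\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[n_0(s)n_1(s)]\,ds+O(\varepsilon^2).\tag{10}$$

• *Decoupling.* Fix $h>0$ and let $t\ge h+T_p+\varepsilon$. At time $t-h$, attach to each memory a counter driven by the same clock. The counter inherits the memory's remaining reset time, if any. Afterwards it is unavailable for exactly $T_i$ following each ring that it accepts.

Given the history at $t-h$, the counters are independent alternating renewal processes. Each is ready at $t$ with probability tending to $1/(\lambda_id_i)$ as $h\to\infty$, uniformly in its initial state.

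Exclude the following events, whose total probability is $O(\varepsilon)$ for fixed $h$:

1. Two rings in $[t-h-T_p-\varepsilon,t]$ lie within $\varepsilon$ of each other.
2. A ring falls in $[t-h-\varepsilon,t-h]$.
3. A link-$i$ ring in $[t-h,t]$ is followed, at a distance in $[T_i,T_i+\varepsilon]$, by another ring or by the time $t$.

Then no pair is held at $t-h$, and no swap is in progress during $[t-h,t]$. By induction over the rings, each memory accepts the same rings as its counter, and the two agree on readiness at $t$.

Letting $\varepsilon\to0$ and then $h\to\infty$, the time average in (10) tends to $K_0K_1/(\lambda_0d_0\lambda_1d_1)$. This proves the first formula.

For the sequential policy, take $\varepsilon=\bar W_i$. Link $i$ supplies the older pair of every swap, so (10) holds with $\bar W_i$ in place of $W_0+W_1$. Outside the excluded events, all link-$j$ memories stay ready during $[t-h,t]$, and link $i$ agrees with its counters. The time average now tends to $K_0K_1/(\lambda_id_i)$, which proves the second formula. ∎

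## V. Improving Throughput for a Given Fidelity

### A. The Largest Possible Gain

**Theorem 4.** Fix any $\lambda_0,\lambda_1,T_0,T_1,T_{\rm swp}$ and $q$.

(a) For unit memories, $C(\bar W)\le(1+M)R(\bar W)$ for every $\bar W$, and

$$\sup_{\bar W}\frac{C(\bar W)}{R^*(\bar W)}=1+M.$$

(b) For any $K_0,K_1$, we have $C(\bar W)\le K_0K_1(1+M)R(\bar W)$ for every $\bar W$, and

$$\limsup_{\bar W\to0}\frac{C(\bar W)}{R^*(\bar W)}=1+M.$$

*Proof.* Theorem 1, (1) and Theorem 3 give

$$C\le K_0K_1U\le K_0K_1(1+M)L\le K_0K_1(1+M)R.$$

As $\bar W\to0$, both $K_0K_1L$ and $R^*$ are asymptotic to $qK_0K_1(\bar W_0+\bar W_1)/(d_0d_1)$. The limit superior is therefore at most $1+M$.

Conversely, choose $i$ so that $\lambda_jT_j=M$. By Theorem 3,

$$\frac{C}{R^*}\ge\frac{R_{{\rm seq},i}}{R^*}\sim(1+M)\frac{\bar W_i}{\bar W_0+\bar W_1}.\tag{11}$$

Let $\bar W\to0$ with $\bar W_j/\bar W_i\to0$. This proves (b), and (a) follows by taking $K_0=K_1=1$. ∎

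The extremal example uses very unequal holding limits. With equal limits, (11) still gives a gain of at least $(1+M)/2$ as they tend to zero. A gain of order $M$ also occurs when the holding limits are not short.

**Corollary 1.** Take identical unit-memory links with $\lambda_i=\lambda$, $d_i=d$, $\bar W_i=1/\lambda$ and $T_{\rm swp}=0$. Then $C\ge q/(2.6\,d)$ and $C/R^*\ge(1+M)/15$.

*Proof.* For unit memories, the sequential policy uses on average $1/\alpha_i$ link-$i$ pairs per swap. Each costs mean time $1/\lambda_i+\omega_i$. Each expiration adds $T_i$, and the swap adds $T_p$. Hence, for all parameters,

$$\frac{q}{R_{{\rm seq},i}}=T_p-T_i+\frac{d_i}{\alpha_i}+\frac1{\lambda_j}.\tag{12}$$

In the present case this is at most $d\,(1+1/(1-e^{-1}))<2.6\,d$. Theorem 2 gives $R^*\le2eq/(\lambda d^2)$. Finally, $\lambda d=1+M$ and $5.2e<15$. ∎

The bounds also control the error of the approximation in [1, Theorem 1],

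$$R_{um}=\frac{q(\alpha_0\lambda_0+\alpha_1\lambda_1)}{1+\sum_i\big[\alpha_i\lambda_i(T_p+\lambda_j^{-1})+(1-\alpha_i)\lambda_iT_i\big]}.$$

**Corollary 2.** For unit memories, $(1+M)^{-1}\le R_{um}/R\le1+M$, and

$$\lim_{W\to0}\frac{R_{um}}{R}=\frac{(1+\lambda_0T_0)(1+\lambda_1T_1)}{1+\lambda_0T_0+\lambda_1T_1}.$$

*Proof.* The renewal calculation in [1] is exact for the policy that pauses a ready link while the other resets. So $R_{um}\le U$ by Theorem 1. Expanding the formula gives

$$\frac{q}{R_{um}}=T_{\rm swp}+\frac{\Delta-T_0T_1}{\omega}-\min(T_0,T_1),$$

so $R_{um}\ge L$. Thus $R$ and $R_{um}$ both lie in $[L,U]$, and (1) gives the first claim. By the same expansion and Theorem 3, the ratio tends to $d_0d_1/(d_0d_1-T_0T_1)$, which is the stated limit. ∎

### B. Sequential Generation

**Theorem 5.** For unit memories, $\max(R_{{\rm seq},0},R_{{\rm seq},1})\ge C/2$. The constant $1/2$ cannot be increased.

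*Proof.* Adding the two inequalities (2) gives

$$\sum_i s_i\Big(\frac{d_i}{\alpha_i}+\frac1{\lambda_j}+d_j+2T_{\rm swp}\Big)\le2.$$

Since $T_p-T_i\le T_{\rm swp}+T_j$, (12) shows that the coefficient of $s_i$ is at least $q/R_{{\rm seq},i}$. Hence $qs\le2\max_iR_{{\rm seq},i}$.

For identical links with no delays and equal limits $\bar W_i=w\to0$, we have $R_{{\rm seq},i}\sim q\lambda^2w$, while $C\ge R\sim2q\lambda^2w$. ∎

### C. Shorter Holding Times

For unit memories, Theorem 4 shows that retuning the MHTs gains at most a factor $1+M$ over $W=\bar W$. The next example attains this up to a logarithmic factor, without any pausing.

**Theorem 6.** Take unit memories with $T_0=3T$, $T_1=T$, $T_{\rm swp}=0$, $\lambda_0=\lambda_1=18\ln T$ and $\bar W=(4,4)$. As $T\to\infty$,

$$\frac{R(4,1)}{R(4,4)}\ge(1-o(1))\frac T9=\Omega\Big(\frac M{\log M}\Big).$$

*Proof.* Call a ready period *short* if it lasts less than $1/6$. Each fails to be short with probability $T^{-3}$.

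• *MHTs $(4,4)$.* Here $I=(-4,4)$. Let $n=\lfloor T/9\rfloor$. With probability $1-o(1)$, the first $n$ ready periods of link 0 and the first $3n$ of link 1 are short. In that case,

$$-9k<X_k-Y_{3k}<-7k,\qquad 1\le k\le n.$$

For such $k$, the offset $X_k-Y_m$ is below $-7$ if $m\ge3k$, and above $T+4-9k\ge4$ if $m<3k$. So the first $n$ link-0 pairs all expire, and $\mathbb E[\tau]\ge(1-o(1))T^2/3$.

• *MHTs $(4,1)$.* Here $I=(-1,4)$. When the four ready periods involved are short, the step $(k,m)\to(k+1,m+3)$ raises the offset by an amount in $(1/2,7/6)$. Starting from $(0,0)$, this gives $X_1-Y_3\in I$. Hence $\Pr(\tau>3T+5)\le4T^{-3}$.

We must also bound the cost of a miss. Start from any state at a time $t<\tau$, and treat the rest of a current ready period as a new one. As long as the ready periods are short, the following holds:

1. Some $X_k$ lies in $[t+4,t+3T+9]$.
2. The first $Y_m$ after it has offset $X_k-Y_m\in(-T-2,0)$.
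3. At most $2T+4$ further steps bring the offset into $I$, since no step can jump over $I$.

This uses $O(T)$ ready periods and $O(T^2)$ time, so it succeeds with probability at least $1/2$ for large $T$. The mean time to a swap from any state is therefore $O(T^2)$. It follows that

$$\mathbb E[\tau]\le3T+5+4T^{-3}\,O(T^2)=3T+O(1).$$

The claim follows from (3) and $M=54\,T\ln T$. ∎

## VI. Numerical Evaluation

The following values come from the bounds above, not from simulation.

*Fast resets:* The unit-memory experiment in [1] has $\lambda_0=76.3\,\mathrm s^{-1}$ and $\lambda_1=244.5\,\mathrm s^{-1}$. Its reset delays are the classical latencies, $170\,\mu$s and $100\,\mu$s, so $M<0.025$. By Theorem 4, no policy in our class improves on the policy of [1] by 2.5%, at any required fidelity. By Corollary 2, $R_{um}$ is within 2.5% of the exact throughput of the model.

*Slow resets:* Consider hypothetical identical unit-memory links with $\lambda=250\,\mathrm s^{-1}$, resets of $100$ ms, holding limits of $0.4$ ms and $T_{\rm swp}=0$. By Theorem 2, every choice of MHTs needs more than $12.2$ s per swap on average. By (12), sequential generation needs less than $1.1$ s. This is a gain of more than 11 under the same fidelity requirement.

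## VII. Concluding Remarks

For unit memories, the single number $M=\max_i\lambda_iT_i$ determines how far the policy of [1] can be improved. When $M$ is small, that policy is nearly optimal among all causal policies without purification. When $M$ is large, tuning the MHTs can leave a factor approaching $1+M$ unused, and sequential generation reduces the loss to at most a factor of two.

Two questions remain open. For multiple memories and general holding limits, we have only shown that the worst-case gain lies between $1+M$ and $K_0K_1(1+M)$. Also, the sequential policies assume that a paused link can resume instantly. Our upper bounds on capacity remain valid under control latency, but the achievable gain may then be smaller.
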